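# Sensitivity of LATE Bounds to the Choice of the Heterogeneity Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which distances can replace the Kolmogorov-Smirnov norm when assessing violations of instrument monotonicity. Noack (2021) restricts the share of defiers and the Kolmogorov-Smirnov distance between the outcomes of compliers and defiers. She shows that the identified set of complier distributions then has a stochastically largest and a stochastically smallest element. We consider norms that are unaffected by increasing recodings of the outcome. Among those defined through probabilities of events, exactly a two-parameter family has this property. Its corners are the Kolmogorov-Smirnov, Kuiper and total variation norms and a fourth norm, and half of the family is not submodular. One formula gives the sharp bounds for the whole family. Without the restriction to events, every norm with the property is within a factor of two of a member of the family, and total variation is the only one that is not equivalent to the Kolmogorov-Smirnov norm. We also give a condition on the data under which the choice of the norm is irrelevant.

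## 1. INTRODUCTION

With a binary instrument and a binary treatment, the Wald estimand is the local average treatment effect (LATE) of compliers if there are no defiers (Imbens and Angrist, 1994). Otherwise, its bias depends on how many defiers there are and on how much they differ from compliers. Noack (2021) builds a sensitivity analysis on these two quantities and measures the second by the Kolmogorov-Smirnov (KS) norm.

Her analysis rests on one structural fact: the pointwise bounds on the distribution function of compliers are themselves feasible distribution functions. A single data generating process is therefore least favorable for the mean and for all quantiles at once. Sharp bounds on treatment effects and the breakdown frontier follow from this fact.

The KS norm is chosen there for tractability and ease of interpretation, but it need not express what a researcher believes. Take the earnings of mothers in the same-sex design of Angrist and Evans (1998). A KS bound of five percentage points applies to the probability of earning less than a given amount. It lets compliers and defiers differ by ten points in the probability of an earnings bracket, and by twenty points for a union of two brackets. A researcher may want to bound these differences by five points as well. It turns out that the structural fact survives if the bound covers all single brackets, and also if it covers all events. It fails if the bound covers unions of at most two brackets.

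In this paper, we determine the norms for which the fact holds, and we call them *admissible*. Since stochastic dominance depends only on the ordering of outcomes, we consider norms with the same invariance, which we call *ordinal*.

Our main result concerns ordinal norms that bound the difference in the probability of each event by an allowance depending on its number of cutoffs. Such a norm is admissible if and only if its allowances can be taken to be
$$1,\quad 1+\alpha,\quad 1+\alpha+\beta,\quad 1+2\alpha+\beta,\quad 1+2\alpha+2\beta,\ \dots$$
for some $\alpha,\beta\in[0,1]$. We derive the sharp bounds for all these norms. We then classify arbitrary admissible ordinal norms up to a factor of two. We also show that all ordinal norms, admissible or not, give the same bounds whenever the data allow compliers and defiers to have identical outcome distributions.

Section 2 presents the model and an example. Section 3 defines the norms, and Section 4 states the main results. Section 5 draws the consequences for the breakdown frontier, Section 6 treats general ordinal norms, and Section 7 concludes. The proofs are in the appendix.

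**Literature.** The closest work is Noack (2021), whose Theorem 1 covers the KS norm. Kline and Santos (2013) use this norm for missing data. Bounds in the stochastic dominance sense are central to Horowitz and Manski (1995) and Stoye (2010), and breakdown frontiers are developed by Masten and Poirier (2020). Other analyses of defiers include de Chaisemartin (2017), Picchetti (2026) and Duarte (2026). Diegert, Masten and Poirier (2026) treat a class of relaxations of exclusion and exogeneity, including a KS model, by linear programming. These papers start from a restriction and derive bounds. We are not aware of earlier work that starts from the existence of stochastically extreme distributions and derives the restriction.

A second strand studies neighborhoods of distributions. Huber and Strassen (1973) and Montes, Miranda and Destercke (2020) describe them through capacities. For submodular capacities, extreme distributions come from the greedy algorithm (Edmonds, 1970; Fujishige, 2005). This sufficient condition covers half of our family and does not exclude any norm. Mao, Wang and Wu (2022) and Chambers, Miller, Wang and Wu (2024) characterize the functionals whose worst case can be computed at the stochastic envelope of a set of distributions. We instead characterize norms whose identified sets contain their envelopes.

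Finally, ordinal norms are a version of the equal-signs-additive norms of Brunel and Sucheston (1976). The decomposition at the end of the proof of Theorem 3 is related to the truncated variation of Łochowski (2011).

## 2. SETUP

**2.1. Model.** We observe the distribution of a real outcome $Y$, a binary treatment $D$ and a binary instrument $Z$. Potential outcomes and treatments satisfy $Y=Y_D$ and $D=D_Z$. Compliers have $D_1>D_0$, defiers have $D_1<D_0$, and their shares are $\pi_{CO}$ and $\pi_{DF}$. The following is maintained throughout.

**Assumption 1.** $(Y_0,Y_1,D_0,D_1)$ is independent of $Z$, and $\pi_\Delta=\mathbb P(D=1\mid Z=1)-\mathbb P(D=1\mid Z=0)>0$.

Thus $\pi_{CO}=\pi_{DF}+\pi_\Delta$. We take $\pi_{DF}>0$, since heterogeneity is irrelevant otherwise. For $d\in\{0,1\}$, define the observed measures
$$Q_d(S)=\mathbb P(Y\in S,D=d\mid Z=d),\qquad \tilde Q_d(S)=\mathbb P(Y\in S,D=d\mid Z=1-d),$$
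and let $G_d=(Q_d-\tilde Q_d)/\pi_\Delta$. We write $H_y=(-\infty,y]$ and use the same symbol for a measure and its distribution function, so that $G_d(y)=G_d(H_y)$.

Let $F_d^{CO}$ and $F_d^{DF}$ be the distributions of $Y_d$ among compliers and defiers. We call $X_d=F_d^{DF}-F_d^{CO}$ the *gap*. Since $\pi_\Delta G_d=\pi_{CO}F_d^{CO}-\pi_{DF}F_d^{DF}$, we have
$$F_d^{CO}=G_d+\frac{\pi_{DF}}{\pi_\Delta}X_d. \tag{1}$$

**2.2. Illustration.** Let $Y_0$ be constant, and let the masses of $\tilde Q_1$ and $Q_1$ on $\{1,\dots,6\}$ be
$$(0.1,\,0,\,0.1,\,0,\,0.1,\,0.1)\quad\text{and}\quad(0.1,\,0.02,\,0.1,\,0.02,\,0.1,\,0.16).$$
These data do not refute monotonicity. Set $\pi_{DF}=\pi_\Delta=0.1$. Assume that compliers and defiers differ by at most $0.2$ on every event described by at most three cutoffs.

The defier distributions $(0.4,0,0,0,0,0.6)$ and $(0.2,0,0.2,0,0.2,0.4)$ are both feasible. The first gives $X_1(1)=0.2$, and the second gives $X_1(5)=0.1$.

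No feasible distribution reaches both values. Defiers have no mass at 2 and 4, so $X_1$ falls by $0.1$ at each of these points. The restriction $X_1(1)-X_1(2)+X_1(3)\le0.2$ then forces $X_1(4)\le0$. The restriction $X_1(1)-X_1(4)+X_1(5)\le0.2$ in turn forces $X_1(1)+X_1(5)\le0.2$. By (1), the pointwise upper bound on $F_1^{CO}$ is infeasible, and a LATE bound computed from it is not sharp.

## 3. MEASURES OF OUTCOME HETEROGENEITY

A norm $N$ on the finite signed measures on $\mathbb R$ with total mass zero is *ordinal* if

1. $N(X\circ T^{-1})\le N(X)$ for every nondecreasing $T:\mathbb R\to\mathbb R$;
2. $N(X)$ is the supremum of $N(X\circ T^{-1})$ over nondecreasing, left-continuous $T$ with finitely many values;
3. two distinct point masses have distance one.

By the first condition, earnings and log earnings give the same distance, and bracketing cannot increase it. The second is a regularity condition, and the third fixes the scale. Examples are the KS, Kuiper and total variation norms,
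$$N_{KS}(X)=\sup_y|X(y)|,\qquad N_{Ku}(X)=\sup_yX(y)-\inf_yX(y),\qquad N_{TV}(X)=\sup_S|X(S)|.$$
Every ordinal norm satisfies
$$N_{KS}\le N\le N_{TV}. \tag{2}$$
The left inequality follows by taking two-valued $T$. The right one holds because a finitely supported $X$ with $N_{TV}(X)=1$ is a mixture of differences of two point masses.

Let $\mathcal S$ be the algebra generated by the half-lines $H_y$. Let $k(S)$ be the number of boundary points, or *cutoffs*, of $S\in\mathcal S$. A norm is *event-based* if
$$N(X)=\sup_{S\in\mathcal S,\ k(S)\ge1}\frac{|X(S)|}{w(k(S))}$$
for a nondecreasing sequence of allowances $w(k)\in[1,\infty]$ with $w(1)=1$. Such a norm is ordinal, since taking preimages under a nondecreasing map does not add cutoffs.

For $(\alpha,\beta)\in[0,1]^2$, let $N_{\alpha\beta}$ be the event-based norm with
$$w_{\alpha\beta}(k)=1+\alpha\lfloor k/2\rfloor+\beta\lfloor (k-1)/2\rfloor,\qquad k\ge1,$$
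and set $w_{\alpha\beta}(0)=0$. The corners of this family are as follows.

| $(\alpha,\beta)$ | Allowances | Norm |
|---|---|---|
| $(1,1)$ | $1,2,3,4,5,\dots$ | Kolmogorov-Smirnov |
| $(0,1)$ | $1,1,2,2,3,\dots$ | Kuiper |
| $(1,0)$ | $1,2,2,3,3,\dots$ | $N_{10}$ |
| $(0,0)$ | $1,1,1,1,1,\dots$ | total variation |

To interpret $N_{10}$, count the intervals that make up an event and those that make up its complement. Kuiper's allowance is the smaller of the two counts, and that of $N_{10}$ is the larger.

Given $N$, a data generating process is *compatible* with $(\pi_{DF},\delta)$ if it generates the observed distribution, has defier share $\pi_{DF}$, and satisfies $\max_dN(X_d)\le\delta$. We thus read $\delta\ge0$ as an upper bound.

**Definition.** An ordinal norm is *admissible* if the following holds for every observed distribution and every $(\pi_{DF},\delta)$ for which a compatible process exists. For each $d$, the identified set of $F_d^{CO}$ contains a pointwise largest and a pointwise smallest distribution function.

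## 4. PARTIAL IDENTIFICATION OF DISTRIBUTION FUNCTIONS

**4.1. Preliminaries.** The data restrict the gaps through the signed measures
$$L_d=\frac{(\tilde Q_d-Q_d)^+}{\pi_{DF}}-\frac{(Q_d-\tilde Q_d)^+}{\pi_{CO}},\qquad U_d=\frac{\tilde Q_d}{\pi_{DF}}-\frac{Q_d}{\pi_{CO}}.$$
Inequalities between measures are understood to hold on all Borel sets. The next lemma restates the feasibility conditions of Noack (2021) in terms of gaps.

**Lemma 1.** *Signed measures $X_0,X_1$ of total mass zero are the gaps of a process that generates the data and has defier share $\pi_{DF}$ if and only if $L_d\le X_d\le U_d$ for $d\in\{0,1\}$.*

**4.2. Bounds When Homogeneity Is Not Refuted.** By Lemma 1, $\delta=0$ is compatible with the data exactly when
$$\frac{\pi_{DF}}{\pi_{CO}}\,Q_d\le\tilde Q_d\le Q_d,\qquad d\in\{0,1\}. \tag{3}$$
In this case, the choice of the norm is irrelevant.

**Proposition 1.** *Suppose that (3) holds. For every ordinal norm and every $\delta\ge0$, the largest and smallest elements of the identified set of $F_d^{CO}$ are*
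$$\min\Big\{G_d(y)+\frac{\pi_{DF}}{\pi_\Delta}\delta,\ \frac{Q_d(y)}{\pi_{CO}},\ \frac{\pi_\Delta G_d(y)+\pi_{DF}}{\pi_{CO}}\Big\}$$
*and*
$$\max\Big\{G_d(y)-\frac{\pi_{DF}}{\pi_\Delta}\delta,\ 1-\frac{Q_d((y,\infty))}{\pi_{CO}},\ \frac{\pi_\Delta G_d(y)}{\pi_{CO}}\Big\}.$$

These expressions correspond to the simple bounds that Noack (2021, Appendix A.1) proposes as a conservative approximation. When (3) fails, the data force compliers and defiers to differ on certain events, and norms disagree about how much of $\delta$ this uses up.

**4.3. Identification Result.** For $N=N_{\alpha\beta}$, define
$$\overline F_d(y)=G_d(y)+\frac{\pi_{DF}}{\pi_\Delta}\inf_{S\in\mathcal S}\big\{\delta w_{\alpha\beta}(k(S))+U_d(H_y\setminus S)-L_d(S\setminus H_y)\big\},$$
$$\underline F_d(y)=G_d(y)-\frac{\pi_{DF}}{\pi_\Delta}\inf_{S\in\mathcal S}\big\{\delta w_{\alpha\beta}(k(S))-L_d(H_y\setminus S)+U_d(S\setminus H_y)\big\}.$$

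**Theorem 1.** *Let $N=N_{\alpha\beta}$, and suppose that some process is compatible with $(\pi_{DF},\delta)$. Then $\overline F_d$ is the largest and $\underline F_d$ the smallest element of the identified set of $F_d^{CO}$.*

The outcome may be discrete, continuous or mixed. Our main result is that no other event-based norm admits such a theorem.

**Theorem 2.** *An event-based norm is admissible if and only if it equals $N_{\alpha\beta}$ for some $(\alpha,\beta)\in[0,1]^2$. Different pairs give different norms.*

To see the idea, take an oscillating gap and a shifted copy of it. For suitable data, a feasible gap that dominates both must have either an additional oscillation or a higher peak. Repeating this argument shows that oscillations up to a fixed amplitude are unrestricted, while any excess can be converted one for one into height. Every additional pair of cutoffs must therefore raise the allowance by the same amount.

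**Remark 1.** For $\alpha\le\beta$, we have $w_{\alpha\beta}=(1-\beta)w_{00}+(\beta-\alpha)w_{01}+\alpha w_{11}$. The map $S\mapsto w_{\alpha\beta}(k(S))$ is then submodular, and Theorem 1 could be derived from the greedy algorithm. For $\alpha>\beta$, it is not submodular. On five points, $\{1,3\}$ and $\{3,5\}$ have three cutoffs each, their intersection has two and their union has four, while $2w_{\alpha\beta}(3)<w_{\alpha\beta}(2)+w_{\alpha\beta}(4)$. The proof of Theorem 2 shows that every allowance is attained, so the failure is not caused by redundant constraints.

**Remark 2.** Like Noack's theorem, admissibility refers to all observed distributions, including those that reveal defiers. The proof of Theorem 2 uses such distributions. Section 2.2 shows that a norm can also fail when monotonicity is not refuted.

## 5. SENSITIVITY ANALYSIS

**5.1. Treatment Effects.** Let $\Delta_{CO}=\mathbb E[Y_1-Y_0\mid D_1>D_0]$, and assume that $\mathbb E|Y|<\infty$.

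**Corollary 1.** *Under the conditions of Theorem 1, the identified set of $\Delta_{CO}$ is*
$$\Big[\int y\,d\overline F_1-\int y\,d\underline F_0,\ \ \int y\,d\underline F_1-\int y\,d\overline F_0\Big].$$
*For every other event-based norm, there are finitely supported data and sensitivity parameters for which the interval computed in this way from the pointwise sharp bounds is strictly larger than the identified set.*

**5.2. Breakdown Frontier.** For the conclusion $\Delta_{CO}\ge\mu$, let the breakdown point $BP_N(\pi_{DF})$ be the infimum of all $\delta$ at which some compatible process has $\Delta_{CO}<\mu$. By (2), every ordinal norm satisfies
$$BP_{KS}(\pi_{DF})\le BP_N(\pi_{DF})\le BP_{TV}(\pi_{DF}).$$
Theorem 1 and Corollary 1 determine both ends of this range. By Proposition 1, they coincide at every share that satisfies (3).

In Noack's application, $\pi_\Delta=0.06$ and the benchmark share of defiers is $0.05$. Condition (3) then says that the density ratios $d\tilde Q_d/dQ_d$ lie between $5/11$ and $1$. If they do, no other ordinal norm changes the breakdown point at that share.

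Without (3), the norm can matter greatly. Suppose that there are no always takers and that $Y_0$ is constant. Let $Y_1$ be uniform on the even numbers in $\{1,\dots,2m\}$ for compliers and on the odd ones for defiers. The gap is then identified. The model is refuted for $\delta<1/m$ under the KS norm, but for all $\delta<1$ under total variation.

## 6. EXTENSION TO GENERAL ORDINAL NORMS

Ordinal norms need not be event-based. The family $N_{\alpha\beta}$ nevertheless describes all admissible ones up to a factor of two.

**Theorem 3.** *Let $N$ be an admissible ordinal norm. Then one of the following holds.*

*(a) $N_{KS}\le N\le N_{Ku}\le2N_{KS}$.*

*(b) There is $\kappa\in[0,1)$ such that $N_{\kappa0}\le N\le2N_{\kappa0}$. Moreover, $\max\{X(S):N(X)\le1\}=1+\kappa m$ for every event $S$ with $2m+1$ cutoffs.*

*In particular, either $N=N_{TV}$ or $N$ is bounded by a multiple of $N_{KS}$.*

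The breakdown frontier of any admissible norm is therefore within a factor of two of a frontier from Section 5. The last statement excludes, for example, the $p$-variation norms with $1<p<\infty$, which interpolate between the Kuiper and total variation norms.

Theorem 3 is not an exact list, and we do not provide one. The next result shows that such a list would contain an infinite-dimensional family.

**Proposition 2.** *Let $\nu$ be a norm on $\mathbb R^2$ that is invariant under sign changes and permutation of the coordinates, with $\nu(1,0)=1$. Then $N(X)=\nu(\sup_yX(y),-\inf_yX(y))$ is an admissible ordinal norm.*

## 7. CONCLUSION

Stochastically extreme complier distributions exist only for special measures of outcome heterogeneity. Among event-based ordinal norms, these are exactly the members of a two-parameter family, and every other admissible ordinal norm is within a factor of two of one of them. A researcher can first check whether the data allow homogeneous outcomes at the relevant share of defiers. If they do, the norm plays no role. If they do not, the KS and total variation frontiers show how much the conclusion depends on it.

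## APPENDIX A. ADDITIONAL MATERIALS ON ORDINAL NORMS

**A.1. Reduction to Finite Sequences.** Fix an ordinal norm $N$. For a sequence $z=(z_1,\dots,z_k)$, set $z_0=z_{k+1}=0$. Its *increments* are $z_i-z_{i-1}$ for $1\le i\le k+1$. Let $N(z)$ be the norm of the measure that places these increments on $k+1$ increasing points. By condition 1, the choice of points is irrelevant. By condition 2, $N(X)$ is the supremum of $N(X(t_1),\dots,X(t_k))$ over all finite grids.

Let $B$ be the set of sequences, of any length, with $N(z)\le1$. We use two facts without further mention.

- For each length $k$, $B$ is a compact, convex and symmetric subset of $[-1,1]^k$, and $(1)\in B$.
- $B$ is closed under deleting entries. It is also closed under inserting, between two consecutive entries (including $z_0$ and $z_{k+1}$), any value weakly between them.

For the second fact, deleting an entry merges two adjacent atoms, and repeating an entry adds an atom of mass zero. Intermediate values follow by convexity.

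**Lemma A.1.** *$N$ is admissible if and only if it has the following property.*

*(E) For all $z,z'\in B$ of equal length, there is $\zeta\in B$ with $\zeta\ge\max(z,z')$ such that each increment of $\zeta$ lies between the corresponding increments of $z$ and $z'$.*

*Proof.* Let $N$ be admissible and $z\ne z'$. Let $l$ and $u$ be the minimum and maximum of their increments, viewed as measures on $\{1,\dots,k+1\}$. Then $l(\mathbb R)<0$, so $\delta=1/(2l^-(\mathbb R)-l^+(\mathbb R))$ is positive. For small $\varepsilon>0$, consider data with a constant untreated outcome and
$$Q_1=2\varepsilon\delta\,(l^-+u-l),\qquad \tilde Q_1=\varepsilon\delta\,(l^++2(u-l)).$$
Here $\pi_\Delta=\varepsilon$. With $\pi_{DF}=\varepsilon$, we obtain $L_1=\delta l$, $U_1=\delta u$ and $L_0\le0\le U_0$. By Lemma 1, the feasible gaps $X_1$ correspond to the sequences $\delta\zeta$, where $\zeta\in B$ has increments between $l$ and $u$. The largest of them verifies (E).

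Conversely, assume (E). Fix $d$, together with data and parameters that admit a compatible process. A finite grid $\mathcal T$ divides $\mathbb R$ into cells in $\mathcal S$. Consider the sequences indexed by $\mathcal T$ that have norm at most $\delta$ and whose increments lie between the $L_d$-masses and $U_d$-masses of the cells. This set is compact and contains the restriction of every feasible gap. By (E), a maximizer of the sum of the entries is its largest element $z^{\mathcal T}$.

Extend $z^{\mathcal T}$ to a measure $X^{\mathcal T}$ by using a suitable convex combination of $L_d$ and $U_d$ on each cell. The measures between $L_d$ and $U_d$ form a compact set under setwise convergence. This follows from Tychonoff's theorem, because a finitely additive set function between two finite signed measures is countably additive.

Let $\overline X$ be a cluster point of $X^{\mathcal T}$ as the grid is refined. It has total mass zero, and its restriction to any fixed grid has norm at most $\delta$. It is therefore feasible. Every feasible gap satisfies $X(y)\le z^{\mathcal T}(y)$ for $y\in\mathcal T$. Hence $\overline X$ is the largest feasible gap, and
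$$\overline X(y)=\inf_{\mathcal T\ni y}z^{\mathcal T}(y). \tag{4}$$
The same argument applied to $-X$, which lies between $-U_d$ and $-L_d$, gives the smallest one. ∎

**A.2. Free Intervals.** Write $\operatorname{alt}(z)=z_1-z_2+z_3-\cdots$. Let $f(k)$ be the maximum of $\operatorname{alt}(z)$ over $z\in B$ of length $k$. This is the largest value of $X(S)$ on the unit ball of $N$ when $S$ has $k$ cutoffs. The function $f$ is nondecreasing and subadditive, and $f(1)=1$.

Call a closed interval *free* if every sequence with entries in it belongs to $B$. By convexity, it suffices that $B$ contains arbitrarily long alternations of the two endpoints. Reflections, convex combinations and limits of free intervals are free. There is thus a largest length $2r\le2$ of a free interval, and $[-r,r]$ is free.

**Lemma A.2.** *$f(k)\ge rk$ for all $k$, and $f(k)/k\to r$.*

*Proof.* The inequality holds because $[-r,r]$ is free. By subadditivity, $f(k)/k$ converges to its infimum $\rho\geq r$. Suppose that $\rho>r$, and fix $c\in(2r,2\rho)$.

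A maximizer for $f(2m)$ has $m$ drops $z_{2i-1}-z_{2i}$. Each is at most 2, and their average is at least $2\rho$. The number of drops of size at least $c$ therefore tends to infinity with $m$.

There are finitely many intervals of length greater than $2r$ such that every subinterval of $[-1,1]$ of length $c$ contains one of them. One of these is crossed by unboundedly many drops. Inserting its endpoints in these drops and deleting all other entries shows that it is free, a contradiction. ∎

**A.3. Consequences of Admissibility.** The next three lemmas assume (E). The first inserts oscillations into a rise.

**Lemma A.3.** *Let $[v,v+a]$ be free with $a>0$, and let $(v,p)\in B$ with $p\ge v+a$. For every $m\ge1$ and $a'\in(0,a)$, the set $B$ contains a sequence $(v,p_1,v_1,\dots,p_m,v_m,p')$ with $p'\ge p$, $v_i\ge v$ and $p_i-v_i\ge a'$.*

*Proof.* We show by induction that $B$ contains a sequence $z^{(n)}=(v_0,p_1,v_1,\dots,v_{n-1},p_n)$ such that $v_0=v$, all entries are at least $v$, all rises $p_i-v_{i-1}$ are at least $a$, and $p_n\ge p$.

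Take $z^{(1)}=(v,p)$. Given $z^{(n)}$, apply (E) to $(v,v,z^{(n)})$ and $(v,v+a,\dots,v,v+a)$. The first increments agree, so $\zeta_1=v$. Domination gives $\zeta_2\ge v+a$, $\zeta\ge v$, and a last entry of at least $p$. Each later rise of $\zeta$ lies between two numbers that are at least $a$. We can therefore take $z^{(n+1)}=\zeta$.

The $n-1$ drops $p_i-v_i$ of $z^{(n)}$ sum to at least $na-2$, and each is at most 2. For large $n$, at least $m$ of them have size at least $a'$. Delete the other pairs $(p_i,v_i)$. ∎

The second lemma compares a sequence with a shifted copy of itself.

**Lemma A.4.** *Let $(\sigma,p,v,p',\tau)\in B$, where $\sigma$ and $\tau$ are possibly empty sequences and $a=\min(p,p')-v\ge0$. Suppose that the two entries adjacent to the block $(p,v,p')$ are at most $v$, where a missing entry counts as zero. Then $B$ contains a sequence $(\sigma,p,s,q,s',p',\tau)$ with $q\ge\max(p,p')$ and $s,s'\in[v,q-a]$.*

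*Proof.* Apply (E) to the elements
$$(\sigma,v,\ p,v,p',v,v,\ v,\tau)\quad\text{and}\quad(\sigma,v,\ v,v,p,v,p',\ v,\tau)$$
of $B$. Their increments agree except for the six that enter or leave the five middle positions. The result therefore has the form $(\sigma,v,\ \bar p,s,q,s',\bar p',\ v,\tau)$.

Domination gives $\bar p\ge p$, $\bar p'\ge p'$, $q\ge\max(p,p')$ and $s,s'\ge v$. The first and last of the six increments give $\bar p\le p$ and $\bar p'\le p'$. The third and fourth give $q-s\ge a$ and $q-s'\ge a$. Delete the two outer copies of $v$. ∎

The third lemma converts oscillations in excess of $2r$ into height.

**Lemma A.5.** *Let $(b,z,b')\in B$, where $b$ and $b'$ are numbers, $z$ has length $2m+1$, and all entries of $z$ are at least $\max(b,b')$. Then $(b,p,b')\in B$ for some $p\ge\operatorname{alt}(z)-2rm$.*

*Proof.* Fix $c>2r$. Consider all sequences $\xi=(p_1,v_1,\dots,v_n,p_{n+1})$, $n\ge0$, such that $(b,\xi,b')\in B$ and all entries of $\xi$ are at least $\max(b,b')$. Put $\Theta(\xi)=\operatorname{alt}(\xi)-cn$. By Lemma A.2, $\Theta(\xi)\le f(2n+1)-cn\to-\infty$, so $\Theta$ attains a maximum. Among the maximizers, choose one with the smallest $n$ and, subject to this, the largest $\sum_iv_i$.

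Suppose that $n\ge1$. Each of $p_i-v_i$ and $p_{i+1}-v_i$ exceeds $c$, since deleting that pair would otherwise give a shorter maximizer. Let $v$ be the largest $v_i$, and let $p$ and $p'$ be its neighbors. Lemma A.4 applies with $a>c$. It replaces $(p,v,p')$ by $(p,s,q,s',p')$, and the new sequence belongs to the class under consideration.

Assume that $p\le p'$, so that $a=p-v$. Deleting $(p,s)$ from the new sequence leaves a sequence of the original length, in which
$$q-s'+p'\ge a+p'=p-v+p'.$$
This sequence is thus also a maximizer, and $s'=q-a\ge s$. Restoring $(p,s)$ adds $p-s-c$ to $\Theta$, so $p-s\le c$. It follows that $s'\ge s\ge p-c>v$, which contradicts the maximality of $\sum_iv_i$. If $p>p'$, delete $(s',p')$ instead and exchange the roles of primed and unprimed letters.

Hence $n=0$, and $(b,p,b')\in B$ for some $p\ge\operatorname{alt}(z)-cm$. Let $c\downarrow2r$ and use compactness. ∎

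## APPENDIX B. PROOFS OF MAIN RESULTS

**B.1. Proof of Lemma 1.** Let $A_d(S)=\mathbb P(Y_d\in S,\,D_0=D_1=d)$. By independence,
$$Q_d=A_d+\pi_{CO}F_d^{CO},\qquad\tilde Q_d=A_d+\pi_{DF}F_d^{DF}. \tag{5}$$
With $c=1/\pi_{DF}-1/\pi_{CO}>0$, this gives $X_d=U_d-cA_d$. We also have $L_d=U_d-c\,(Q_d\wedge\tilde Q_d)$. Necessity follows from $0\le A_d\le Q_d\wedge\tilde Q_d$.

Conversely, put $A_d=(U_d-X_d)/c$ and define $F_d^{CO}$ and $F_d^{DF}$ by (5). These measures are nonnegative, and they have equal mass because their difference is $X_d$. The mass is one because $Q_d-\tilde Q_d$ has mass $\pi_\Delta$. The four group shares sum to $Q_1(\mathbb R)+\tilde Q_0(\mathbb R)=1$. Draw $Y_0$ and $Y_1$ independently within each group, choose the two unrestricted marginals arbitrarily, and draw $Z$ independently. ∎

**B.2. Proof of Proposition 1.** Condition (3) says that $L_d\le0\le U_d$. By Lemma 1 and (2), every feasible gap is bounded above by
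$$\overline X(y)=\min\{U_d(H_y),\ \delta,\ -L_d((y,\infty))\}.$$
Over any interval $(s,t]$, each of the three functions has an increment between $L_d((s,t])$ and $U_d((s,t])$. The same is then true of their minimum.

The function $\overline X$ is nonnegative and right-continuous, and it vanishes at $\pm\infty$. It is the minimum of a nondecreasing and a nonincreasing function, so it first rises and then falls. Hence $N(\overline X)\le N_{TV}(\overline X)=\sup_y\overline X(y)\le\delta$, and $\overline X$ is feasible.

In the same way, $\max\{L_d(H_y),-\delta,-U_d((y,\infty))\}$ is the smallest feasible gap. Substituting both into (1) gives the result. ∎

**B.3. Proof of Theorem 1.** We first consider finitely many cells $1,\dots,n$ with bounds $l\le u$. For $S\subseteq\{1,\dots,n\}$, $k(S)$ is the number of adjacent pairs of cells separated by $S$. The *type* of $S$ is $(\mathbf 1_S(1),\mathbf 1_S(n))$, and it determines the parity of $k(S)$. With $\rho=(\alpha+\beta)/2$, put
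$$g(S)=\rho\,k(S)+\begin{cases}1-\rho&\text{if }k(S)\text{ is odd},\\1-\beta&\text{if }k(S)\text{ is even}.\end{cases}$$
Then $g(S)=w_{\alpha\beta}(k(S))$ if $k(S)\ge1$, and $g(S)\ge0$ otherwise.

A vector $x$ of increments is thus feasible if and only if it sums to zero, satisfies $l\le x\le u$, and has $x(S)\le\delta g(S)$ for all $S$. For $H=\{1,\dots,t\}$ and any $S$, a feasible $x$ satisfies
$$x(H)=x(S)+x(H\setminus S)-x(S\setminus H)\le\delta w_{\alpha\beta}(k(S))+u(H\setminus S)-l(S\setminus H). \tag{6}$$

Let $x$ maximize $\sum_tx(\{1,\dots,t\})$ over the feasible set. We show that, for each $t$, some $S$ gives equality in (6). Put
$$I=\{i\le t:x_i<u_i\},\qquad J=\{j>t:x_j>l_j\}.$$
If $I$ is empty, take $S=\emptyset$. If $J$ is empty, take $S=\{1,\dots,n\}$.

Otherwise, call $S$ *tight* if $x(S)=\delta g(S)$. Moving mass from $j\in J$ to $i\in I$ would raise the objective. Each such pair is therefore *separated* by a tight set, that is, by one that contains $i$ but not $j$.

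*Step 1: All pairs are separated by tight sets of one type.* Let $R$ be a tight set that separates $i^*=\min I$ and $j^*=\max J$. Let $S$ be a tight set that separates $(i,j)$, and put $e=\mathbf 1_R-\mathbf 1_S$. Then $e(i^*)\ge0\ge e(i)$ and $e(j)\ge0\ge e(j^*)$. Choose indices $p$ and $q$ as follows.

- If $e(i)=0$, let $p=i+1$. Otherwise, choose $i^*<p\le i$ with $e(p-1)\ge0\ge e(p)$.
- If $e(j)=0$, let $q=j-1$. Otherwise, choose $j\le q<j^*$ with $e(q)\ge0\ge e(q+1)$.

If $p>q$, then $e(i)=e(j)=0$, and $R$ itself separates $(i,j)$. Otherwise, exchange the parts of $R$ and $S$ in $\{p,\dots,q\}$. Let $R'$ be the set that agrees with $S$ on this block and with $R$ elsewhere, and let $S'$ be the other set. Then $R'$ separates $(i,j)$. Types are preserved because $p\ge2$ and $q\le n-1$.

Writing $k(S)=\sum_h(\mathbf 1_S(h+1)-\mathbf 1_S(h))^2$ and expanding gives
$$k(R')+k(S')-k(R)-k(S)=2e(p-1)e(p)+2e(q)e(q+1)\le0.$$
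Hence $g(R')+g(S')\le g(R)+g(S)$, while $x(R')+x(S')=x(R)+x(S)$. So $R'$ is tight, and it has the type of $R$.

*Step 2: One tight set separates all pairs.* Unions and intersections of sets of one type have that type, and $k(S\cup S')+k(S\cap S')\le k(S)+k(S')$. The tight sets of one type are therefore closed under both operations.

Let $R_{ij}$ be the sets from Step 1. Then $S=\bigcup_{i\in I}\bigcap_{j\in J}R_{ij}$ is tight, contains $I$ and is disjoint from $J$. It gives equality in (6).

The partial sums of $x$ are thus the largest feasible ones, and they equal the minimum over $S$ of the right side of (6). This proves (E). By Lemma A.1 and (4), the largest feasible gap for a general outcome is the infimum of the same expression over $S\in\mathcal S$. Equation (1) gives $\overline F_d$, and replacing $(L_d,U_d)$ by $(-U_d,-L_d)$ gives $\underline F_d$. ∎

**B.4. Proof of Theorem 2.** Sufficiency is Theorem 1. The sequences $(-\alpha,1)$ and $(1,1-\alpha-\beta,1)$ lie in the unit ball of $N_{\alpha\beta}$. This norm therefore has $f(2)=1+\alpha$ and $f(3)=1+\alpha+\beta$, so it determines $(\alpha,\beta)$.

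For necessity, let $N$ be event-based and admissible. A sequence lies in $B$ if and only if each of its subsequences $z'$ has $|\operatorname{alt}(z')|\le w(k)$, where $k$ is the length of $z'$. Since $f\le w$ and $B$ is closed under deletion, the same holds with $f$ in place of $w$.

Define $\alpha=f(2)-1\in[0,1]$ and $\beta=2r-\alpha$. Lemma A.2 gives $\beta\le1$. It suffices to prove that, for all $m\ge0$,
$$f(2m+1)=1+2rm,\qquad f(2m+2)=1+\alpha+2rm. \tag{7}$$
Indeed, $\beta=f(3)-f(2)\ge0$ then follows, and $f=w_{\alpha\beta}$.

*Step 1: Lower bound for odd lengths.* Let $\kappa=\inf_{m\ge1}(f(2m+1)-1)/m$. By Lemma A.2, $0\le\kappa\le2r$. A sequence with entries in $[1-\kappa,1]$ has $|\operatorname{alt}|\le\kappa m\le f(2m)$ if its length is $2m$. It has $|\operatorname{alt}|\le1+\kappa m\le f(2m+1)$ if its length is $2m+1$. Hence $[1-\kappa,1]$ is free.

Suppose that $\kappa<2r$. A convex combination with small weight on $[-r,r]$ gives a free interval $[v,v+a]$ with $a>\kappa$ and $v>1-2r\ge-\alpha$. Then $(v,1)\in B$. Lemma A.3 with $a'\in(\kappa,a)$ yields $f(2m+1)\ge1+a'm$ for all $m$, contradicting the definition of $\kappa$. Thus $\kappa=2r$, and $f(2m+1)\ge1+2rm$.

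*Step 2: Lower bound for even lengths.* If $r=0$, the bound $f(2m+2)\ge1+\alpha+2rm$ holds by monotonicity. Otherwise, note that $[-\alpha,2r-\alpha]$ is a convex combination of $[1-2r,1]$ and its reflection, so it is free. Apply Lemma A.3 to $(-\alpha,1)\in B$ and let $a'\uparrow2r$.

*Step 3: Reference sequences.* If $\beta=1$, then $f(2)=2r$, and subadditivity gives the upper bounds in (7). Assume from now on that $\beta<1$, so that $\alpha>2r-1$ and $r<1$.

Let $o=(1,1-2r,1,\dots,1-2r,1)$ have length $2m+1$, so that $\operatorname{alt}(o)=1+2rm$. We claim that
$$(-s,o,-t)\in B\quad\text{if } s,t\in(2r-1,\alpha]\text{ and }s+t\le2r. \tag{8}$$
This sequence differs entrywise by at most $r$ from $(r-s,1-r,\dots,1-r,r-t)$. In a subsequence of the latter, adjacent entries $1-r$ cancel in pairs. Two cases remain.

- For even length, $|\operatorname{alt}|$ is $0$, $1-2r+s$, $1-2r+t$ or $|s-t|$. Each is at most $1-2r+\alpha$.
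- For odd length, $\operatorname{alt}$ is $1-r$, $r-s$, $r-t$ or $3r-1-s-t$. Each lies in $[r-1,1-r]$.

Adding $rk$ for a subsequence of length $k$ gives exactly the lower bounds on $f(k)$ from Steps 1 and 2. This proves (8). Note that all entries of $o$ strictly exceed $-s$ and $-t$.

*Step 4: Upper bound for odd lengths.* Take $s=t=\min(r,\alpha)$ and any $z\in B$ of length $2m+1$. For small $\varepsilon>0$, Lemma A.5 applies to $(1-\varepsilon)(-s,o,-t)+\varepsilon(0,z,0)$. The resulting $p$ is at most one, so
$$1\ge(1-\varepsilon)(1+2rm)+\varepsilon\operatorname{alt}(z)-2rm.$$
Hence $\operatorname{alt}(z)\le1+2rm$.

*Step 5: Upper bound for even lengths.* If $\alpha=1$, use $f(2m+2)\le f(2m+1)+1$. If $\alpha<1$, then $\beta>2r-1$, and (8) holds for $s=\alpha$ and $t=\min(\alpha,\beta)$.

Take any $(h,z)\in B$ with $h$ a number and $z$ of length $2m+1$. Apply Lemma A.5 to $(1-\varepsilon)(-s,o,-t)+\varepsilon(h,z,0)$. The resulting sequence $(b,p,b')$ has $p-b\le f(2)$, so
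$$1+\alpha\ge(1-\varepsilon)(1+\alpha+2rm)+\varepsilon(\operatorname{alt}(z)-h)-2rm.$$
Hence $-\operatorname{alt}(h,z)\le1+\alpha+2rm$. By the symmetry of $B$, this proves (7). ∎

**B.5. Proof of Corollary 1.** By Lemma 1, the feasible pairs of gaps form a product of two convex sets. The first claim therefore follows from Theorem 1, since the mean respects stochastic dominance.

Any other event-based norm violates (E). The construction in Lemma A.1 then gives finitely supported data with a constant untreated outcome for which the pointwise upper bound on $F_1^{CO}$ is infeasible. Every feasible distribution has a strictly larger mean than this bound. The feasible set is compact, so the smallest feasible mean is strictly larger as well. ∎

**B.6. Proof of Theorem 3.** In this proof, let $\kappa=\max\{a\in[0,1]:(1,1-a,1)\in B\}$.

*Step 1: The interval $[1-\kappa,1]$ is free.* Suppose that an alternation $(1,1-\kappa,\dots,1-\kappa,1)$ lies in $B$, and apply Lemma A.4 to its last three entries. Since $q\le1$, we obtain $q=1$ and $s=s'=1-\kappa$. This is a longer alternation, and the claim follows by induction. In particular, $\kappa\le2r$.

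If $\kappa=1$, every subinterval of $[-1,1]$ of length one is free. Then $N_{Ku}(z)\le1$ implies $z\in B$, and (a) holds. Assume from now on that $\kappa<1$.

*Step 2: $\kappa=2r$.* Otherwise, a convex combination of $[1-\kappa,1]$ and $[-r,r]$ is a free interval $[v,v+a]$ with $v>0$ and $a>\kappa$. Since $(v,1)\in B$, Lemma A.3 gives $(v,p_1,v_1,1)\in B$ with $v_1\ge v$ and $p_1-v_1>\kappa$.

Lemma A.4, applied to the last three entries, gives $q=1$ and $0<s'<1-\kappa$. Thus $(1,s',1)\in B$, contradicting the definition of $\kappa$.

*Step 3: $N\ge N_{\kappa0}$.* Let $o=(1,1-\kappa,\dots,1)$ and $z\in B$ both have length $2m+1$. For small $\varepsilon>0$, the sequence $(1-\varepsilon)o+\varepsilon z$ lies in $B$ and is positive. Lemma A.5 with $b=b'=0$ gives
$$1\ge(1-\varepsilon)(1+\kappa m)+\varepsilon\operatorname{alt}(z)-\kappa m.$$
Hence $\operatorname{alt}(z)\le1+\kappa m$, with equality at $z=o$. So $f(2m+1)=1+\kappa m$, and $f(2m)\le1+\kappa m$ by monotonicity. This gives $f\le w_{\kappa0}$, and therefore $N\ge N_{\kappa0}$.

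*Step 4: $N\le2N_{\kappa0}$.* Let $N_{\kappa0}(z)\le1$, and let $x$ be the vector of increments of $z$. Then $x(S)\le1+rk(S)$ for all $S$. For any vector $\varphi$,
$$\sum_i\varphi_ix_i=\int_{\min\varphi}^{\max\varphi}x(\{i:\varphi_i>t\})\,dt\le(\max\varphi-\min\varphi)+r\sum_i|\varphi_{i+1}-\varphi_i|.$$
The first term on the right is the support function of the unit ball of $N_{TV}$. The second is the support function of the increments of sequences with entries in $[-r,r]$. By separation, $z$ is the sum of a sequence with $N_{TV}\le1$ and a sequence with entries in $[-r,r]$. Both lie in $B$, so $N(z)\le2$.

Finally, if $\kappa=0$, then (b) and (2) give $N=N_{TV}$. If $\kappa>0$, then $r>0$, and $N\le N_{KS}/r$ because $[-r,r]$ is free. ∎

**B.7. Proof of Proposition 2.** Both arguments of $\nu$ are nonnegative sublinear functionals of $X$ that satisfy conditions 1 and 2, and they are exchanged when $X$ is replaced by $-X$. Since $\nu$ is symmetric, normalized and nondecreasing on the positive quadrant, $N$ is an ordinal norm.

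For $z,z'\in B$, let $\zeta=\max(z,z')$. Its increments lie between those of $z$ and $z'$. Suppose without loss of generality that $\max_iz_i\ge\max_iz'_i$. Then $\zeta$ has the same maximum as $z$ and no smaller minimum, so $N(\zeta)\le N(z)$. Thus (E) holds, and Lemma A.1 applies. ∎
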